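# AN ELEMENTARY PROOF OF THE FIRST ORDER PROPAGATION OF CHAOS EXPANSIONS FOR FEYNMAN-KAC PARTICLE MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the expansions of Del Moral, Doucet and Peters for the law of $q$ particles in a Feynman-Kac particle model of size $N$. As in their work, the potentials are bounded above and away from zero, the selection is multinomial or of acceptance-rejection type, and $q$ and the time horizon are fixed. The proof replaces the particles by their conditional laws, one at a time, inside a ratio of two polynomials of the occupation measure. It rests on Taylor's formula and needs no central limit theorem, moment inequality, prior chaos estimate or enumeration of trees. It applies on arbitrary measurable spaces and gives a remainder of order $N^{-2}$ in total variation.

**Key words.** Interacting particle systems, Feynman-Kac measures, propagation of chaos, weak error expansions, Lindeberg's method.

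## 1. Introduction

Genetic type particle models approximate Feynman-Kac measures by a population of $N$ individuals undergoing selection and mutation. They are standard tools in filtering, Bayesian computation and statistical physics [3]. Selection makes each particle biased and distinct particles dependent. Both effects are of order $1/N$, and our subject is the exact coefficient.

This coefficient was identified by Del Moral, Doucet and Peters [4], in one theorem for tensor product test functions and another for continuous test functions in the simple genetic model. Their proof combines a central limit theorem for particle random fields, $\mathbb L_p$ error bounds, an earlier total variation estimate, a partition formula and a density argument. For the simple genetic model, Del Moral, Patras and Rubenthaler [5] obtained expansions to every order on measurable spaces. They expand the unnormalized particle measures over coalescent forests and then expand the normalization. The backward analysis of Chan, Del Moral and Jasra [1] gives two-sided bounds of order $1/N$ rather than the coefficient.

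The closest argument to ours is that of Gast, Latella and Massink [7] for mean field chains on a finite state space. They expand a smooth functional over one time step and proceed by induction, controlling the remainder with Hoeffding's inequality in finite dimension. On a general space the sampling error need not be small in total variation, so this step does not carry over directly. The error due to a single particle, however, always has norm at most $2/N$, and we expand in these individual errors.

This device is Lindeberg's replacement method [10], applied to functionals of empirical measures in [6, 8]. Telescoping along the limiting flow is also classical; see [3] and, in continuous time, [2, 9]. Reusing a crude weak error bound to identify the leading coefficient is standard in expansions such as those of [2]. Our contribution is to run these devices within the class of *rational functionals*. This class is preserved by every operation needed, and all its regularity comes from the quotient rule. The normalization, the tensor powers and the acceptance-rejection step then require no separate estimates, and both theorems of [4] follow from one computation.

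The article is organized as follows. Subsections 1.1 and 1.2 describe the models and the results. Section 2 contains three short lemmas, and Section 3 deduces the expansions from them. Section 4, which is not needed for the expansions, bounds the first order term uniformly in time under a mixing condition.

### 1.1. The particle models

For a measurable space $E$, let $\mathcal P(E)$ be the set of probability measures and $\mathcal B_b(E)$ the space of bounded measurable functions, with the supremum norm. Signed measures carry the total variation norm $\|h\|=\sup_{\|f\|\le1}|h(f)|$.

We are given measurable spaces $E_n$, a law $\eta_0\in\mathcal P(E_0)$, Markov transitions $M_n$ from $E_{n-1}$ into $E_n$, and measurable potentials with $0<\inf G_n\le\sup G_n<\infty$. The $E_n$ may be path spaces, in which case the particles below are the ancestral lines of a genealogical tree. Set
$$Q_n(x,dy)=G_{n-1}(x)M_n(x,dy),\qquad Q_{p,n}=Q_{p+1}\cdots Q_n,\qquad Q_{n,n}=Id,$$
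$$\Phi_{p,n}(\mu)=\frac{\mu Q_{p,n}}{\mu Q_{p,n}(1)},\qquad \Phi_n=\Phi_{n-1,n}.$$
The Feynman-Kac measures are $\gamma_n=\eta_0Q_{0,n}$ and $\eta_n=\gamma_n/\gamma_n(1)$, so that $\eta_n=\Phi_{p,n}(\eta_p)$. We also use the normalized and centered operators
$$R_{p,n}=\frac{\gamma_p(1)}{\gamma_n(1)}\,Q_{p,n},\qquad D_{p,n}(f)=R_{p,n}\big(f-\eta_n(f)\big).\tag{1.1}$$
They satisfy $\eta_pR_{p,n}=\eta_n$ and $\eta_pD_{p,n}=0$.

Fix constants $\epsilon_n\ge0$ with $\epsilon_nG_n\le1$. The McKean transitions are
$$K_{n,\mu}(x,\cdot)=\epsilon_{n-1}G_{n-1}(x)\,M_n(x,\cdot)+\big(1-\epsilon_{n-1}G_{n-1}(x)\big)\,\Phi_n(\mu),\tag{1.2}$$
and they satisfy $\mu K_{n,\mu}=\Phi_n(\mu)$. The particles $\xi_0^1,\dots,\xi_0^N$ are independent with law $\eta_0$. Given the past, $\xi_n^1,\dots,\xi_n^N$ are independent with respective laws $K_{n,\eta^N_{n-1}}(\xi^i_{n-1},\cdot)$, where $\eta_n^N=N^{-1}\sum_i\delta_{\xi_n^i}$. The *simple genetic model* is the case where all $\epsilon_n$ vanish.

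To treat time $0$ like the others, let $E_{-1}$ be a single point, with $G_{-1}=1$, $\epsilon_{-1}=0$ and $M_0=\eta_0$. Then $\eta_{-1}^N=\eta_{-1}$ and $K_{0,\mu}=\Phi_0(\mu)=\eta_0$.

### 1.2. Main results

Let $\Gamma_p$ be the mean of $h\otimes h$, where $h=\delta_y-K_{p,\eta_{p-1}}(x,\cdot)$ and $(x,y)$ has law $\eta_{p-1}(dx)K_{p,\eta_{p-1}}(x,dy)$. Explicitly, for $J\in\mathcal B_b(E_p^2)$,
$$\Gamma_p(J)=\int\eta_p(dy)\,J(y,y)-\int\eta_{p-1}(dx)\,K_{p,\eta_{p-1}}(x,\cdot)^{\otimes2}(J).\tag{1.3}$$
The centered Gaussian fields $W_p$ of [4] are defined by $\mathbb E(W_p(f)W_p(g))=\Gamma_p(f\otimes g)$. Here they serve only as notation.

For $F\in\mathcal B_b(E_n^q)$, let $F_i$ be the function of $x^i$ obtained by integrating the other variables against $\eta_n$. Define $F_{i,j}$, a function of $(x^i,x^j)$, in the same way. Let $C_{i,j}F$ be $F$ with $x^j$ replaced by $x^i$. Indices $i,j$ run over $\{1,\dots,q\}$. We put
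$$\mathcal L_n^{(q)}(F)=\sum_{p=0}^n\Gamma_p(J_p),\qquad J_p=-\sum_iR_{p,n}(1)\otimes D_{p,n}(F_i)+\sum_{i<j}D_{p,n}^{\otimes2}(F_{i,j}).\tag{1.4}$$
Finally, $\mathbb P_n^{(q,N)}$ denotes the law of $(\xi_n^1,\dots,\xi_n^q)$.

**Theorem 1.1.** *Consider any of the particle models (1.2), and fix $n\ge0$ and $q\ge1$. There is a finite constant $c$ such that, for all $N\ge q$ and $F\in\mathcal B_b(E_n^q)$,*
$$\Big|\mathbb E\big[(\eta_n^N)^{\otimes q}(F)\big]-\eta_n^{\otimes q}(F)-\frac1N\mathcal L_n^{(q)}(F)\Big|\le\frac{c\,\|F\|}{N^2},\tag{1.5}$$
$$\Big|\mathbb P_n^{(q,N)}(F)-\mathbb E\big[(\eta_n^N)^{\otimes q}(F)\big]+\frac1N\sum_{i<j}\eta_n^{\otimes q}[C_{i,j}-Id](F)\Big|\le\frac{c\,\|F\|}{N^2}.\tag{1.6}$$

With $\mathcal M_n^{(q)}=\mathcal L_n^{(q)}-\sum_{i<j}\eta_n^{\otimes q}[C_{i,j}-Id]$, it follows that
$$\big\|\mathbb P_n^{(q,N)}-\eta_n^{\otimes q}-N^{-1}\mathcal M_n^{(q)}\big\|\le 2c\,N^{-2}.$$
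This is the total variation version conjectured in Subsection 1.2 of [4]. For the simple genetic model, expansions of this strength are already in [5]. We have not seen one stated for $\epsilon_n>0$.

The next two corollaries are Theorems 1.1 and 1.2 of [4].

**Corollary 1.2.** *Consider any of the models (1.2), and let $f^1,\dots,f^q\in\mathcal B_b(E_n)$ satisfy $\eta_n(f^k)=1$. Then*
$$\begin{aligned}\lim_{N\to\infty}N\,\mathbb E\Big[\prod_{k}\eta_n^N(f^k)-1\Big]={}&-\sum_i\sum_{p=0}^{n-1}\mathbb E\big[W_p(R_{p,n}1)\,W_p(R_{p,n}(f^i-1))\big]\\&+\sum_{i<j}\sum_{p=0}^n\mathbb E\big[W_p(R_{p,n}(f^i-1))\,W_p(R_{p,n}(f^j-1))\big],\end{aligned}\tag{1.7}$$
$$\lim_{N\to\infty}N\,\mathbb E\Big[\prod_kf^k(\xi_n^k)-\prod_k\eta_n^N(f^k)\Big]=-\sum_{i<j}\big(\eta_n(f^if^j)-1\big).\tag{1.8}$$

In formula (1.12) of [4], the first sum is printed without the factor $\gamma_n(1)^{-2}$ that (1.7) contains through (1.1). This is a misprint, since the factor appears in formula (3.1) and Proposition 3.1 there. It is also necessary: replacing $(G_0,\epsilon_0)$ by $(\lambda G_0,\epsilon_0/\lambda)$ leaves the particles unchanged but multiplies the printed sum by $\lambda^2$.

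Let $p_n^i$ denote integration of the $i$-th variable against $\eta_n$, and let $\overline R{}^q_{p,n}(1)(x^1,\dots,x^q)=q^{-1}\sum_iR_{p,n}(1)(x^i)$.

**Corollary 1.3.** *For the simple genetic model and every $F\in\mathcal B_b(E_n^q)$,*
$$\begin{aligned}\lim_{N\to\infty}N\,\mathbb E\big[(\eta_n^N)^{\otimes q}(F)-\eta_n^{\otimes q}(F)\big]={}&-q\sum_{p=0}^{n-1}\eta_p^{\otimes q}\big[\overline R{}^q_{p,n}(1)\,R_{p,n}^{\otimes q}(F-\eta_n^{\otimes q}(F))\big]\\&+\sum_{p=0}^n\sum_{i<j}\eta_p^{\otimes q}C_{i,j}R_{p,n}^{\otimes q}(Id-p_n^i)(Id-p_n^j)(F),\end{aligned}\tag{1.9}$$
$$\lim_{N\to\infty}N\,\mathbb E\big[F(\xi_n^1,\dots,\xi_n^q)-(\eta_n^N)^{\otimes q}(F)\big]=-\sum_{i<j}\eta_n^{\otimes q}[C_{i,j}-Id](F).\tag{1.10}$$

In [4] this is stated for bounded continuous $F$ on locally compact separable metric spaces. No topology is needed here.

## 2. Preliminary results

Throughout, $O(N^{-k})$ denotes a quantity bounded in absolute value by $cN^{-k}$, where $c$ is deterministic and independent of $N$.

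### 2.1. Rational functionals

A *polynomial* on $\mathcal P(E)$ is a map $\mu\mapsto\mu^{\otimes r}(H)$ with $r\ge1$ and $H\in\mathcal B_b(E^r)$. Since $\mu(1)=1$, we can raise $r$ by adding dummy variables, so the polynomials form an algebra.

A functional $U$ is *rational* if $U=P/Z$ for polynomials $P,Z$ with $\inf_{\mathcal P(E)}Z>0$. Rational functionals are bounded. They are closed under products, and under division by a rational functional with positive infimum.

Fix any formula $P/Z$ for $U$, with the same $r$ in $P$ and $Z$. For a signed measure $h$, let $\partial_hU(\mu)$ be the derivative at $t=0$ of this formula evaluated at $\mu+th$. The quotient rule and induction on $k$ give
$$\partial_{h_1}\cdots\partial_{h_k}U(\mu)=\frac{(h_1\otimes\cdots\otimes h_k\otimes\mu^{\otimes s})(H_k)}{Z(\mu)^{k+1}},\qquad s=(k+1)r-k,\tag{2.1}$$
where $H_k$ is a bounded measurable function independent of $\mu,h_1,\dots,h_k$. In particular, each derivative is bounded uniformly over $\mu\in\mathcal P(E)$ and $\|h_i\|\le2$. Formula (2.1) also justifies the measurability and the uses of Fubini's theorem below.

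For $U$ rational on $\mathcal P(E_p)$ and $\mu\in\mathcal P(E_{p-1})$, define
$$A_pU(\mu)=\frac12\int\mu(dx)K_{p,\mu}(x,dy)\;(\partial_h^2U)(\Phi_p(\mu)),\qquad h=\delta_y-K_{p,\mu}(x,\cdot).$$

**Lemma 2.1.** *If $U$ is rational, so are $U\circ\Phi_p$ and $A_pU$.*

**Proof:** Write $G=G_{p-1}$ and $\epsilon=\epsilon_{p-1}$. Since $\Phi_p(\mu)^{\otimes r}(H)=\mu^{\otimes r}(Q_p^{\otimes r}H)/\mu(G)^r$, both $P\circ\Phi_p$ and $Z\circ\Phi_p$ are rational. The latter has positive infimum, so $U\circ\Phi_p$ is rational.

After multiplication by $\mu(G)$, each of the measures $\delta_y$, $\Phi_p(\mu)$ and $K_{p,\mu}(x,\cdot)$ becomes the integral against $\mu(dz)$ of a bounded kernel not involving $\mu$. These kernels are, respectively,
$$G(z)\,\delta_y,\qquad Q_p(z,\cdot),\qquad \epsilon G(z)\,Q_p(x,\cdot)+(1-\epsilon G(x))\,Q_p(z,\cdot).$$
Insert (2.1), with $k=2$, into the definition of $A_pU$. The numerator has one factor $K_{p,\mu}$, two factors $h$ and $s$ factors $\Phi_p(\mu)$. Hence $\mu(G)^{s+3}Z(\Phi_p(\mu))^3A_pU(\mu)$ is a polynomial, and $A_pU$ is rational. ■

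### 2.2. The bias of one sampling step

**Lemma 2.2.** *Let $U$ be rational on $\mathcal P(E)$, and let $Y_1,\dots,Y_N$ be independent with laws $\nu_1,\dots,\nu_N$. Put $\nu=N^{-1}\sum_k\nu_k$ and $h_k=\delta_{Y_k}-\nu_k$. Then*
$$\mathbb E\,U\Big(\frac1N\sum_{k=1}^N\delta_{Y_k}\Big)=U(\nu)+\frac1{2N^2}\sum_{k=1}^N\mathbb E\,\partial_{h_k}^2U(\nu)+O(N^{-2}),$$
*with a constant that does not depend on the laws $\nu_k$.*

**Proof:** The probability measures
$$m_k=\frac1N\Big(\sum_{l\le k}\delta_{Y_l}+\sum_{l>k}\nu_l\Big)$$
lead from $m_0=\nu$ to the empirical measure $m_N$. The step $m_k-m_{k-1}=h_k/N$ is centered, independent of $m_{k-1}$, and of norm at most $2/N$. In a Taylor expansion along the segment $[m_{k-1},m_k]\subset\mathcal P(E)$, the linear term therefore has mean zero. Thus
$$\mathbb E\,U(m_k)-\mathbb E\,U(m_{k-1})=\frac1{2N^2}\,\mathbb E\,\partial^2_{h_k}U(m_{k-1})+O(N^{-3}).\tag{2.2}$$

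Now fix a deterministic $h$ with $\|h\|\le2$, and expand $\partial_h^2U$ in the same way, to first order only. Each step changes its mean by $O(N^{-2})$, so
$$\mathbb E\,\partial_h^2U(m_{k-1})=\partial_h^2U(\nu)+O(N^{-1}),$$
uniformly in $h$ and $k$. Since $Y_k$ is independent of $m_{k-1}$, we may condition on $Y_k$ and take $h=h_k$. Substitute the result in (2.2) and sum over $k$. ■

### 2.3. Tensor products and particle blocks

**Lemma 2.3.** *Uniformly over $N\ge q$ and $F\in\mathcal B_b(E_n^q)$ with $\|F\|\le1$,*
$$\mathbb E\big[(\eta_n^N)^{\otimes q}(F)\big]=\mathbb P_n^{(q,N)}(F)+\frac1N\sum_{i<j}\mathbb P_n^{(q,N)}(C_{i,j}F-F)+O(N^{-2}).$$

**Proof:** The left side equals $\mathbb E\,F(\xi_n^{I_1},\dots,\xi_n^{I_q})$, where the labels $I_k$ are uniform on $\{1,\dots,N\}$ and independent of each other and of the particles. The labels are distinct with probability $1-\binom q2N^{-1}+O(N^{-2})$. For each $i<j$, the only tie is $I_i=I_j$ with probability $N^{-1}+O(N^{-2})$. The remaining cases therefore have probability $O(N^{-2})$.

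The particles are exchangeable, because their dynamics is symmetric in the labels. So the conditional expectation is $\mathbb P_n^{(q,N)}(F)$ in the first case and $\mathbb P_n^{(q,N)}(C_{i,j}F)$ in the second. ■

## 3. Propagation of chaos expansions

### 3.1. McKean particle models

**Proposition 3.1.** *Let $U$ be rational on $\mathcal P(E_n)$, and put $U_p=U\circ\Phi_{p,n}$. Then*
$$\mathbb E\,U(\eta_n^N)=U(\eta_n)+\frac1N\sum_{p=0}^nA_pU_p(\eta_{p-1})+O(N^{-2}).$$

**Proof:** By Lemma 2.1, $U_p$ and $A_pU_p$ are rational. Given $\xi_{p-1}$, the particles $\xi_p^i$ are independent and the average of their laws is $\Phi_p(\eta_{p-1}^N)$. Since $U_p\circ\Phi_p=U_{p-1}$, Lemma 2.2 reads
$$\mathbb E\big[U_p(\eta_p^N)\mid\xi_{p-1}\big]=U_{p-1}(\eta_{p-1}^N)+\frac1NA_pU_p(\eta_{p-1}^N)+O(N^{-2}).$$
Take expectations and sum over $p$. As $U_n=U$ and $U_{-1}(\eta^N_{-1})=U(\eta_n)$, we get
$$\mathbb E\,U(\eta_n^N)=U(\eta_n)+\frac1N\sum_{p=0}^n\mathbb E\,A_pU_p(\eta_{p-1}^N)+O(N^{-2}).\tag{3.1}$$
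The functionals $A_pU_p$ are bounded. Hence, for every $n$ and every rational $U$,
$$\mathbb E\,U(\eta_n^N)=U(\eta_n)+O(N^{-1}).\tag{3.2}$$
Apply (3.2) at time $p-1$ to the rational functional $A_pU_p$, and substitute in (3.1). ■

**Proof of Theorem 1.1:** Take $U(\mu)=\mu^{\otimes q}(F)$ and write $R=R_{p,n}$, $D=D_{p,n}$. Then $U_p(\mu)=(\mu R)^{\otimes q}(F)/\mu(R1)^q$. For a signed measure $h$, put $a=h(R1)$. Since $\eta_pR=\eta_n$ and $hD=hR-a\eta_n$,
$$\Phi_{p,n}(\eta_p+th)=\frac{\eta_n+t\,hR}{1+ta}=\eta_n+u\,hD,\qquad u=\frac t{1+ta}=t-at^2+O(t^3).$$
Taking the $q$-th tensor power gives
$$U_p(\eta_p+th)=\eta_n^{\otimes q}(F)+u\sum_ih(DF_i)+u^2\sum_{i<j}h^{\otimes2}(D^{\otimes2}F_{i,j})+O(t^3).$$
By (1.4), the coefficient of $t^2$ is $\frac12\partial_h^2U_p(\eta_p)=h^{\otimes2}(J_p)$. Averaging over $h$ gives $A_pU_p(\eta_{p-1})=\Gamma_p(J_p)$. Proposition 3.1 now yields (1.5), with a constant that may depend on $F$.

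To remove this dependence, consider the bounded linear forms
$$F\mapsto N^2\Big(\mathbb E\big[(\eta_n^N)^{\otimes q}(F)\big]-\eta_n^{\otimes q}(F)-N^{-1}\mathcal L_n^{(q)}(F)\Big)$$
on the Banach space $\mathcal B_b(E_n^q)$. We have just shown that they are pointwise bounded in $N$. By the uniform boundedness principle their norms are bounded, which is (1.5).

Lemma 2.3 and (1.5) imply $\|\mathbb P_n^{(q,N)}-\eta_n^{\otimes q}\|=O(N^{-1})$. We may therefore replace $\mathbb P_n^{(q,N)}$ by $\eta_n^{\otimes q}$ in the sum in Lemma 2.3, at a cost $O(N^{-2})$. This is (1.6). ■

**Proof of Corollary 1.2:** For $F=f^1\otimes\cdots\otimes f^q$ we have
$$F_i=f^i,\qquad F_{i,j}=f^i\otimes f^j,\qquad D_{p,n}(f^i)=R_{p,n}(f^i-1),\qquad \eta_n^{\otimes q}(C_{i,j}F)=\eta_n(f^if^j).$$
Substitute in (1.4)–(1.6). The term $p=n$ of the first sum in (1.7) is absent because $\Gamma_n(1\otimes g)=0$ for every $g$. ■

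**Remark 3.2.** The form (1.2) was used only to show that $A_pU$ is rational. Consider any other McKean transitions satisfying $\mu K_{p,\mu}=\Phi_p(\mu)$. Then $A_pU_p$ is still bounded, so (3.1), (3.2) and hence (1.8) still hold.

Formula (1.7) also holds, provided the local covariances converge. Precisely, assume that for $p\le n$ and $f,g\in\mathcal B_b(E_p)$,
$$\eta^N_{p-1}\big(K(fg)-K(f)K(g)\big)\to\Gamma_p(f\otimes g)\quad\text{in probability, where }K=K_{p,\eta^N_{p-1}}.$$
For a tensor product $F$, we have $U_p(\mu)=\varphi(\mu(g_0),\dots,\mu(g_q))$, with $g_0=R_{p,n}1$, $g_k=R_{p,n}f^k$ and $\varphi(z)=z_1\cdots z_q/z_0^q$. So $A_pU_p(\eta^N_{p-1})$ is a finite sum of local covariances multiplied by continuous functions of the variables $\Phi_p(\eta^N_{p-1})(g_k)$. These variables converge to $\eta_p(g_k)$ in $\mathbb L_2$, by (3.2) applied to $(\Phi_p(\mu)(g_k)-\eta_p(g_k))^2$. Bounded convergence in (3.1) gives (1.7).

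### 3.2. The simple genetic model

**Proof of Corollary 1.3:** Formula (1.10) follows from (1.6). For (1.9), note that here $K_{p,\eta_{p-1}}(x,\cdot)=\eta_p$. Since $\eta_pD_{p,n}=0$, the second integral in (1.3) vanishes for $J=J_p$. Writing again $R=R_{p,n}$ and $D=D_{p,n}$, we obtain
$$\Gamma_p(J_p)=-\sum_i\eta_p\big[R(1)\,D(F_i)\big]+\sum_{i<j}\int\eta_p(dy)\,D^{\otimes2}(F_{i,j})(y,y).$$
In (1.9), integrate out the variables other than $x^i$, or other than $x^i$ and $x^j$, using $\eta_pR=\eta_n$. This gives
$$\eta_p^{\otimes q}\big[R(1)(x^i)\,R^{\otimes q}(F-\eta_n^{\otimes q}(F))\big]=\eta_p\big[R(1)\,D(F_i)\big],$$
$$\eta_p^{\otimes q}C_{i,j}R^{\otimes q}(Id-p_n^i)(Id-p_n^j)(F)=\int\eta_p(dy)\,D^{\otimes2}(F_{i,j})(y,y).$$
The first quantity is zero for $p=n$. The right side of (1.9) is therefore $\mathcal L_n^{(q)}(F)$, and (1.5) concludes the proof. ■

## 4. Uniform estimates of the first order term

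For completeness, we recover the time-uniform bound of Section 4 of [4] from (1.4), using the same contraction coefficients. It concerns the first order term only; we do not claim that the constant in Theorem 1.1 is uniform in time.

Let $\operatorname{osc}(f)=\sup f-\inf f$ and $P_{p,n}(f)=Q_{p,n}(f)/Q_{p,n}(1)$. The Dobrushin coefficient of a Markov transition $T$ is $\beta(T)=\sup\{\operatorname{osc}(Tf):\operatorname{osc}(f)\le1\}\le1$.

**Proposition 4.1.** *For the models (1.2) and $\operatorname{osc}(F)\le1$,*
$$|\mathcal L_n^{(q)}(F)|\le\kappa\,q^2\sum_{p=0}^n\beta(P_{p,n})\,\eta_p\big(R_{p,n}(1)^2\big),\qquad|\mathcal M_n^{(q)}(F)|\le|\mathcal L_n^{(q)}(F)|+\binom q2,$$
*where $\kappa=2$ in general and $\kappa=1$ for the simple genetic model. Suppose moreover that $M_k(x,\cdot)\ge\delta M_k(y,\cdot)$ and $G_k(x)\le rG_k(y)$ for all $k,x,y$, with $\delta\in(0,1]$ and $r<\infty$. Then the sum over $p$ is at most $r\delta^{-3}$ for every $n$.*

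**Proof:** Put $\rho=R_{p,n}(1)$ and $\beta=\beta(P_{p,n})$. Since $\eta_p(\rho)=1$,
$$D_{p,n}(f)(y)=\rho(y)\int\eta_p(dz)\,\rho(z)\big[P_{p,n}(f)(y)-P_{p,n}(f)(z)\big].$$
Hence $|D_{p,n}(f)|\le\beta\rho\operatorname{osc}(f)$. Applying this in each variable gives $|D_{p,n}^{\otimes2}(F_{i,j})|\le2\beta^2\rho\otimes\rho$, and so $|J_p|\le q^2\beta\,\rho\otimes\rho$. Each integral in (1.3) is then at most $q^2\beta\,\eta_p(\rho^2)$ in absolute value, the second by Jensen's inequality. For the simple genetic model the second integral vanishes. The bound on $\mathcal M_n^{(q)}$ follows from its definition.

Under the additional hypothesis, $\rho(x)\le r\delta^{-1}\rho(y)$ for all $x,y$, so $\eta_p(\rho^2)\le r\delta^{-1}$. Also $P_{p,n}=T_{p+1}\cdots T_n$, where $T_k(f)=M_k(g_kf)/M_k(g_k)$ and $g_k=Q_{k,n}(1)$. Each $T_k$ satisfies $T_k(x,\cdot)\ge\delta^2T_k(y,\cdot)$. Therefore $\beta(P_{p,n})\le(1-\delta^2)^{n-p}$, and summing over $p$ ends the proof. ■
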